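# Sample Recycling for Stochastic Nonconvex-Concave Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic minimax problems $\min_x\max_{y\in\mathcal Y}f(x,y)$ that are nonconvex in $x$. We ask how many independent samples are needed to find an $\varepsilon$-stationary point of $\Phi=\max_{y\in\mathcal Y}f(\cdot,y)$. For concave inner problems, the best known bound that is independent of the dimension of $x$ is $\mathcal O(\varepsilon^{-6})$, and it matches recent lower bounds on gradient evaluations.

We give a polynomial-time first-order method that needs only $\tilde{\mathcal O}(\sqrt d\,\varepsilon^{-4})$ samples, where $d$ is the dimension of $y$, provided the noise in the $y$-gradient is bounded. The exponent 4 is optimal. For the maximum of $N$ expected losses, we prove that the sample complexity is $\tilde\Theta(\varepsilon^{-4}\log N)$. In contrast, every algorithm that uses each sample once needs $\Omega(\varepsilon^{-6})$ samples, already when $N$ is polynomial in $1/\varepsilon$. For average-smooth strongly concave problems with condition number $\kappa$, we obtain $\tilde{\mathcal O}(d\varepsilon^{-3}+d\kappa^2\varepsilon^{-2})$, whose leading term is free of $\kappa$.

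## 1 Introduction

The subject of this paper is the problem
$$\min_{x\in\mathbb R^{d_x}}\Big\{\Phi(x)\triangleq\max_{y\in\mathcal Y}f(x,y)\Big\},\qquad f(x,y)\triangleq\mathbb E[F(x,y;\xi)],\tag{1}$$
where $\mathcal Y\subset\mathbb R^d$ is compact and $f$ may be nonconvex in $x$. In many applications $x$ parametrizes a large model and $y$ is much simpler. It is a scalar in AUC maximization, and a distribution over finitely many losses in worst-group learning.

When $f$ is strongly concave in $y$, Luo et al. [1] showed that the variance-reduced method SREDA finds an $\varepsilon$-stationary point with $\mathcal O(\kappa^3\varepsilon^{-3})$ stochastic gradients. They left open whether the dependence on $\kappa$ is optimal, and whether the complexity can be reduced without strong concavity.

For gradient evaluations, both questions are now largely understood. The rate is $\kappa^{3/2}\varepsilon^{-3}$ in the average-smooth strongly concave case [6, 7] and $\varepsilon^{-6}$ in the concave case [5, 8, 9]. The lower bounds hold for zero-respecting algorithms.

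These rates are often called sample complexities, because the methods keep drawing new data. However, a stored sample can be evaluated many times, so lower bounds on evaluations do not say how much data problem (1) requires. The rate $\varepsilon^{-6}$ comes from $\varepsilon^{-2}$ inner problems, each costing $\varepsilon^{-4}$ samples. Sharing data among them is difficult because $x$ can overfit the shared data. Uniform convergence prevents overfitting, but it costs a factor $d_x$ [10].

We show that all the inner problems can be solved with about as many samples as one of them, whatever the dimension of $x$. Our method keeps logarithmically many pools of weighted samples. Half of the decisions of each pool are compared with those of the next pool, and the comparisons are used to correct its weights. Table 1 lists the resulting bounds.

**Table 1.** Numbers of independent samples. Our upper bounds assume bounded noise in the inner problem. The precise assumptions of the earlier results vary.

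| Problem | Earlier upper bounds | This paper | Lower bounds (this paper) |
|---|---|---|---|
| Concave in $y$ | $\varepsilon^{-6}$ [5]; $\tilde{\mathcal O}(d_x\varepsilon^{-4})$ [10] | $\tilde{\mathcal O}(\sqrt d\,\varepsilon^{-4})$ | $\varepsilon^{-4}$ |
| Maximum of $N$ losses | $\tilde{\mathcal O}(\varepsilon^{-6})$ [4]; $\varepsilon^{-5}$ with smooth samples and fixed $N$ [11] | $\tilde{\mathcal O}(\varepsilon^{-4}\log N)$ | $\varepsilon^{-4}\log N$; $\varepsilon^{-6}$ for one-pass methods |
| Strongly concave, average-smooth | $\kappa^3\varepsilon^{-3}$ [1]; $\kappa^{3/2}\varepsilon^{-3}$ [6] | $\tilde{\mathcal O}(d\varepsilon^{-3}+d\kappa^2\varepsilon^{-2})$ | $\kappa^2\varepsilon^{-2}$ |

Section 2 fixes the setting and Section 3 discusses earlier work. Section 4 states the algorithms and theorems, Section 5 explains the ideas of the analysis, and Section 6 concludes. Complete proofs are in the supplementary materials.

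## 2 Notation and Preliminaries

Norms are Euclidean, $\Pi$ denotes projection, and $D$ is the diameter of $\mathcal Y$. The letters $c$ and $C$ denote universal positive constants. The notation $\tilde{\mathcal O}$ hides powers of logarithms of $1/\varepsilon$ and of the parameters below, but no dependence on $d_x$, $d$ or $N$. All maps are measurable, and stochastic gradients are unbiased.

**Assumption 1.** The initial point satisfies $\Phi(x_0)-\inf\Phi\le\Delta$.

**Assumption 2.** The set $\mathcal Y$ is convex, $\nabla f$ is $\ell$-Lipschitz, and $f$ is concave in $y$.

**Assumption 3.** At every $(x,y)$, we have $\mathbb E\|\nabla_xF-\nabla_xf\|^2\le\sigma^2$, and $\|\nabla_yF-\nabla_yf\|\le\sigma$ for every $\xi$.

The next assumption is used only for the strongly concave case, where $\kappa=\ell/\mu$.

**Assumption 4.** The function $f$ is $\mu$-strongly concave in $y$, and $\mathbb E\|\nabla_xF(x,y;\xi)-\nabla_xF(x',y;\xi)\|^2\le\ell^2\|x-x'\|^2$.

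For maxima of losses, we replace Assumptions 2–4 by the following one, which does not involve concavity.

**Assumption 5.** For all $x$, all $y,y'\in\mathcal Y$ and every $\xi$:

- $f(\cdot,y)$ has an $\ell$-Lipschitz gradient;
- $\mathbb E\|\nabla_xF(x,y;\xi)\|^2\le G^2$;
- $|F(x,y;\xi)-F(x,y';\xi)|\le B$.

In addition, we are given a set $\mathcal N\subseteq\mathcal Y$ of size $N\ge2$ such that $\max_{y\in\mathcal N}f(x,y)\ge\Phi(x)-\varepsilon^2/(48\ell)$ for all $x$.

The main example is $F(x,y;\xi)=\sum_{j=1}^Ny_jF_j(x;\xi)$ on the simplex, where $\mathcal N$ is the set of vertices. If $f$ is Lipschitz in $y$, we can instead take a net with $\log N=\tilde{\mathcal O}(d)$.

Define the Moreau envelope $\tilde\Phi(x)=\min_z\{\Phi(z)+\ell\|z-x\|^2\}$, and let $p(x)$ be the minimizer.

**Lemma 1** ([2, 22]). *Under Assumption 2 or 5, the function $\Phi+\frac\ell2\|\cdot\|^2$ is convex, and $\nabla\tilde\Phi(x)=2\ell(x-p(x))\in\partial\Phi(p(x))$. Under Assumptions 2 and 4, the maximizer $y^*(x)$ is $\kappa$-Lipschitz, and $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$ is $2\kappa\ell$-Lipschitz.*

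**Definition 1.** A random point $\hat x$ is $\varepsilon$-stationary if $\mathbb E\|\nabla\tilde\Phi(\hat x)\|\le\varepsilon$. In the strongly concave case, we require $\mathbb E\|\nabla\Phi(\hat x)\|\le\varepsilon$ instead.

**Definition 2.** The sample complexity of an algorithm is the number of independent copies of $\xi$ that it draws. It may evaluate each $F(\cdot,\cdot;\xi)$ and its gradient any number of times. A one-pass algorithm instead chooses feasible points adaptively, and receives $\nabla F(x,y;\xi)$ with a new $\xi$ at each point.

These are the global and local oracle models of Foster et al. [12], with the local oracle returning gradients.

## 3 Related Work

### 3.1 Nonconvex Minimax Optimization

SGDmax [2, 3] alternates an approximate maximization over $y$ with a stochastic gradient step on $x$. Proximal point methods reach $\tilde{\mathcal O}(\varepsilon^{-6})$ for concave inner problems [4], and SAPD+ [5] removes the logarithms. For convex functions of smooth stochastic mappings, variance reduction gives $\mathcal O(\varepsilon^{-5})$ [11].

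In the strongly concave case, SREDA [1] uses the recursive estimator of SARAH and SPIDER [23, 24], and VR-SPDE [6] attains $\mathcal O(\kappa^{3/2}\varepsilon^{-3})$ for the envelope criterion. Our outer loops are standard members of these families. What changes is how the inner problem obtains its data.

### 3.2 Reuse of Samples

Dwork et al. [13] and Bassily et al. [14] showed that differential privacy limits overfitting by adaptively chosen queries. Their approach answers $K$ statistical queries to accuracy $\zeta$ with $\tilde{\mathcal O}(\sqrt K/\zeta^2)$ samples [14]. SGDmax has $K\approx\varepsilon^{-4}$ and $\zeta\approx\varepsilon^2$, so this rate gives $\varepsilon^{-6}$ again. Optimization only needs accuracy on average over the queries, and our analysis uses this fact.

We borrow several ideas:

- the exponential mechanism [19] and Rényi stability bounds [18];
- conditioning on the transcript, as in Jung et al. [15];
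- correction of weights by online learning [16, 20];
- requesting feedback only on random rounds [17].

Our one-pass lower bound uses a chain in the spirit of [25, 26].

## 4 Algorithms and Main Results

### 4.1 The Recycled Maximizer

An outer method submits $K$ queries. Query $t$ asks for a maximizer of
$$V_t(a)=r_t(a)+\mathbb E_\xi\,\phi_t(a;\xi)$$
over a set $\mathcal A$, where $r_t$ and $\phi_t$ are known functions. The query may depend on earlier answers and on randomness independent of the stored samples. We write $\operatorname{gap}_t(a)=\max V_t-V_t(a)$.

Algorithm 1 stores $J$ pools of $n$ samples, with one scalar weight per sample. Pool $j$ estimates $V_t$ by
$$\hat V_{t,j}(a)=r_t(a)+\frac1n\sum_{i=1}^nw_{j,i}\,\phi_t(a;\xi_{j,i}).$$

> **Algorithm 1: RecycledMaximizer**
>
> 1. Draw $\xi_{j,i}$ and set $w_{j,i}=1$, for $0\le j<J$ and $1\le i\le n$.
> 2. For each query $t=1,\dots,K$:
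>    - Draw an independent depth $h_t\in\{0,\dots,J-1\}$ with $\Pr(h_t\ge j)=2^{-j}$.
>    - For each $j\le h_t$, obtain $a_{t,j}$ by applying a randomized solver to $\hat V_{t,j}$.
>    - For each $j<h_t$, let $\psi_{t,j}(\xi)=\phi_t(a_{t,j};\xi)-\phi_t(a_{t,j+1};\xi)$. For all $i$, set $w_{j,i}\leftarrow\Pi_{[0,2]}\big(w_{j,i}-\eta\,\psi_{t,j}(\xi_{j,i})\big)$.
>    - Return $a_{t,0}$.

We use two solvers. On a finite set, the solver draws $a$ with probability proportional to $\exp(\hat V_{t,j}(a)/\tau)$.

**Lemma 2.** *Let $|\mathcal A|=N\ge2$, $r_t=0$, and $|\phi_t(a;\xi)-\phi_t(a';\xi)|\le B$. For $0<\zeta\le B$, Algorithm 1 achieves $\frac1K\sum_t\mathbb E\operatorname{gap}_t(a_{t,0})\le\zeta$ with sample complexity*
$$\mathcal O\left(\log N\Big(\frac{B^2}{\zeta^2}+\frac{B\sqrt K}{\zeta}\Big)\log^3\frac{2KB}{\zeta}\right).$$

To estimate the mean of a vector $q_t(\xi)\in\mathbb R^d$ with $\|q_t(\xi)\|\le R$, take $r_t(a)=-\|a\|^2/2$ and $\phi_t(a;\xi)=\langle a,q_t(\xi)\rangle$ on the ball of radius $2R$. The solver adds Gaussian noise to the weighted average and projects onto this ball.

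**Lemma 3.** *For $0<\beta\le R$, Algorithm 1 achieves $\frac1K\sum_t\mathbb E\|a_{t,0}-\mathbb E_\xi q_t(\xi)\|^2\le\beta^2$ with sample complexity*
$$\mathcal O\left(\sqrt d\Big(\frac{R^2}{\beta^2}+\frac{R\sqrt K}{\beta}\Big)\log^3\frac{2KR}{\beta}\right).$$

This gives an estimator $\operatorname{DualGrad}(x,y)$ of $\nabla_yf(x,y)$. Draw one new sample $\xi'$ and submit
$$q(\xi)=\nabla_yF(x,y;\xi)-\nabla_yF(x,y;\xi').$$
Then add $\nabla_yF(x,y;\xi')$ to the answer. Under Assumption 3, Lemma 3 applies with $R=2\sigma$.

### 4.2 Complexity Analysis

For concave inner problems, we use DualGrad inside a proximal extragradient method.

> **Algorithm 2: Recycled proximal extragradient**
>
> 1. Set $z_0=x_0$. For $k=0,\dots,T-1$:
>    - Define $\hat A(x,y)=\big(\nabla_xF(x,y;\xi)+2\ell(x-z_k),\ -\operatorname{DualGrad}(x,y)\big)$, with a new $\xi$ at each call.
>    - Start from $u_0=(z_k,y)$ for any $y\in\mathcal Y$, and let $H=\operatorname{diag}(\eta_xI,\eta_yI)$.
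>    - For $s=0,\dots,m-1$, set $\bar u_s=\Pi(u_s-H\hat A(u_s))$ and $u_{s+1}=\Pi(u_s-H\hat A(\bar u_s))$, projecting onto $\mathbb R^{d_x}\times\mathcal Y$.
>    - Let $z_{k+1}$ be the average of the $x$-components of the $\bar u_s$.
> 2. Output $z_k$ for a uniformly random $k\in\{0,\dots,T-1\}$.

One instance of Algorithm 1 serves all $K=2Tm$ calls.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\varepsilon\le\min\{\sigma,\ell D,\sqrt{\ell\Delta}\}$. Set*
$$\eta_y=\frac1{6\ell},\quad\eta_x=\frac{\varepsilon^2}{240\ell\sigma^2},\quad T=\Big\lceil\frac{80\ell\Delta}{\varepsilon^2}\Big\rceil,\quad m=\Big\lceil\frac{480(\sigma^2+\ell^2D^2)}{\varepsilon^2}\Big\rceil,\quad\beta=\frac{\varepsilon^2}{120\ell D}.$$
*Then Algorithm 2 outputs an $\varepsilon$-stationary point with sample complexity*
$$\tilde{\mathcal O}\left(\sqrt d\;\frac{\ell\Delta\sigma^2+\ell^3\Delta D^2+\ell^2D^2\sigma^2}{\varepsilon^4}\right).$$

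Under Assumption 5, we use Algorithm 1 as the max-oracle of SGDmax. At step $t$, submit $\phi_t(y;\xi)=F(x_t,y;\xi)$ on $\mathcal N$ and receive $y_t$. Then, with a new sample $\xi_t$, set
$$x_{t+1}=x_t-\eta_x\nabla_xF(x_t,y_t;\xi_t).\tag{2}$$

**Theorem 2.** *Suppose Assumptions 1 and 5 hold and $\varepsilon\le\min\{G,\sqrt{\ell B},\sqrt{\ell\Delta}\}$. Set $\eta_x=\varepsilon^2/(12\ell G^2)$, $K=\lceil144\ell\Delta G^2\varepsilon^{-4}\rceil$ and $\zeta=\varepsilon^2/(48\ell)$. Then a uniformly random iterate among $x_0,\dots,x_{K-1}$ is $\varepsilon$-stationary. The sample complexity is*
$$\tilde{\mathcal O}\left(\frac{(\ell\Delta G^2+\ell^2B^2)\log N}{\varepsilon^4}\right).$$

The running time is polynomial in $N$. Applied to a net, Theorem 2 shows that $\tilde{\mathcal O}(d\varepsilon^{-4})$ samples suffice even for nonconcave inner problems, although the time is then exponential in $d$.

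### 4.3 Extension to the Strongly Concave Case

In SREDA, movement of $y$ adds variance to the recursive estimator of $\nabla_xf$. We avoid this by taking differences only in $x$, and evaluating the stored batches again at the current $y$. Define
$$v_t(y)=\begin{cases}\dfrac1{S_1}\displaystyle\sum_{\xi\in\mathcal S_t}\nabla_xF(x_t,y;\xi),&q\mid t,\\[3mm]v_{t-1}(y)+\dfrac1{S_2}\displaystyle\sum_{\xi\in\mathcal S_t}\big[\nabla_xF(x_t,y;\xi)-\nabla_xF(x_{t-1},y;\xi)\big],&\text{otherwise},\end{cases}\tag{3}$$
where $q$ is the period and $\mathcal S_t$ is a new batch of the indicated size. A *median* of finitely many vectors means one of them around which the smallest ball contains more than half of them [27].

> **Algorithm 3: Recycled recursive descent ascent**
>
> 1. Choose $y_0\in\mathcal Y$ and a finite net $\mathcal N$ of $\mathcal Y$. For $t=0,\dots,K-1$:
>    - Update $m$ copies of (3), using independent batches.
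>    - Evaluate them at the point of $\mathcal N$ nearest to $y_t$, and let $\bar v_t$ be their median.
>    - Set $x_{t+1}=x_t-s\,\bar v_t/\|\bar v_t\|$, where $0/0=0$.
>    - Set $y_{t+1}=\Pi_{\mathcal Y}\big(y_t+\operatorname{DualGrad}(x_t,y_t)/\ell\big)$.
> 2. Output $x_t$ for a uniformly random $t\in\{0,\dots,K-1\}$.

**Theorem 3.** *Suppose Assumptions 1–4 hold and $\varepsilon\le\min\{\sigma,\ell D,\Delta/D\}$. With the parameters of Appendix D, Algorithm 3 achieves $\mathbb E\|\nabla\Phi(\hat x)\|\le\varepsilon$ with sample complexity*
$$\tilde{\mathcal O}\left(\frac{d\,\ell\Delta\sigma}{\varepsilon^3}+\frac{d\,\kappa^2(\sigma^2+\ell\Delta)}{\varepsilon^2}\right).$$

### 4.4 Lower Bounds

In this subsection, $\varepsilon$ is sufficiently small in terms of $\ell,\Delta,\sigma,D,G,B$, and algorithms may be randomized.

**Theorem 4.** *An algorithm that outputs an $\varepsilon$-stationary point for every problem in the stated class needs the following number of samples, even with unlimited computation.*

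1. *Under Assumptions 1 and 5: $\Omega(\ell^2B^2\varepsilon^{-4}\log N)$.*
2. *Under Assumptions 1–3 with $d=1$: $\Omega(\ell^2D^2\sigma^2\varepsilon^{-4})$.*
3. *Under Assumptions 1–4 with $d=1$ and $\kappa\ge2$: $\Omega(\kappa^2\sigma^2\varepsilon^{-2})$.*

Up to powers of $\log(1/\varepsilon)$, Theorem 1 is therefore optimal in $\varepsilon$, and Theorem 2 is optimal in both $\varepsilon$ and $N$. The next result shows that Theorem 2 is impossible without reuse.

**Theorem 5.** *Let $G^2\ge\ell\Delta$. Consider problems satisfying Assumptions 1 and 5 that are affine in $y$ on a simplex with $N=\operatorname{poly}(1/\varepsilon)$ vertices. Every one-pass algorithm that outputs an $\varepsilon$-stationary point for all these problems needs $\Omega(\ell^3\Delta B^2\varepsilon^{-6})$ samples.*

## 5 Sketch of Proofs

Suppose one call of the solver has stability parameter $\rho$, as defined in Appendix A. After $k$ calls, a stored sample is no longer independent of the answers. However, there is an importance weight $W$ that removes this dependence exactly in expectation, and $\mathbb E(W-1)^2=\mathcal O(\rho k)$.

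We do not compute $W$. The weight update in Algorithm 1 is online gradient descent, so it competes with every weight in $[0,2]$ chosen in hindsight. If $\rho K$ is small, then $W$ lies in this interval with high probability.

Let $g_j$ be the average gap of pool $j$, and let $\alpha$ be the error of the solver on its weighted objective. The regret bound gives, up to a negligible term,
$$g_j\le g_{j+1}+\alpha+\mathcal O(B\sqrt\rho).$$
The number of calls cancels, since the regret and the number of comparisons are both proportional to it.

We end this recursion with an ideal pool $J$ that knows the exact maximizer. For logarithmic $J$, that pool is almost never called, so it need not exist. Hence $g_0=\tilde{\mathcal O}(\alpha+B\sqrt\rho)$. The outer methods depend only on average errors, which gives Theorems 1–3.

For Theorem 5, we build a chain of about $\varepsilon^{-2}$ links. Each link is revealed by one hidden loss, which exceeds the others by about $\varepsilon^2$ only after the preceding link has been reached. Detecting it takes about $\varepsilon^{-4}$ observations, and a one-pass method pays this cost at every link.

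## 6 Conclusion

We showed that nonconvex minimax problems can require far fewer samples than one-pass methods use. With a fixed inner dimension, or polynomially many losses, the optimal rate is $\tilde\Theta(\varepsilon^{-4})$ regardless of the dimension of $x$. With strong concavity and average smoothness, the condition number can be moved to a lower-order term.

The savings are in data and not in computation. Algorithm 2 evaluates $\tilde{\mathcal O}(\sqrt d\,\varepsilon^{-8})$ dual gradients. We do not know whether the optimal sample and gradient complexities can be attained together. We also leave open the optimal dependence on $d$, and the case where the dual noise has only bounded variance, as in [1].

## References

[1] L. Luo, H. Ye, Z. Huang, T. Zhang. Stochastic recursive gradient descent ascent for stochastic nonconvex-strongly-concave minimax problems. NeurIPS, 2020.

[2] T. Lin, C. Jin, M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. ICML, 2020.

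[3] C. Jin, P. Netrapalli, M. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? ICML, 2020.

[4] H. Rafique, M. Liu, Q. Lin, T. Yang. Weakly-convex-concave min-max optimization: provable algorithms and applications in machine learning. Optim. Methods Softw., 2022.

[5] X. Zhang, N. S. Aybat, M. Gürbüzbalaban. SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems. NeurIPS, 2022.

[6] H. Zhang, M. Zhang, Z. Xu, Y. Dai. Single-loop stochastic projected damped extragradient methods for nonconvex–(strongly) concave minimax optimization. arXiv:2609.21747.

[7] S. Zhang, Q. Wu, J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.

[8] Q. Wu, Z. Gu, J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233.

[9] J. Song, Z. Xu. Lower bounds for stochastic first-order algorithms with variance reduction in nonconvex–concave minimax optimization. arXiv:2610.01662.

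[10] S. Zhang, Y. Hu, L. Zhang, N. He. Generalization bounds of nonconvex-(strongly)-concave stochastic minimax optimization. AISTATS, 2024.

[11] J. Zhang, L. Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. Math. Program., 2022.

[12] D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019.

[13] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.

[14] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.

[15] C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, M. Shenfeld. A new analysis of differential privacy's generalization guarantees. ITCS, 2020.

[16] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

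[17] N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. IEEE Trans. Inf. Theory, 2005.

[18] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

[19] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[20] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[21] A. Juditsky, A. Nemirovski, C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. Stoch. Syst., 2011.

[22] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.

[23] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

[24] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

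[25] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[26] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[27] A. Nemirovski, D. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

# Supplementary Materials

Appendix A collects standard tools, and Appendix B analyzes Algorithm 1. Appendices C and D prove the upper bounds. Appendices E and F prove the lower bounds.

## A Technical Tools

The input of a solver consists of a query and $n$ pairs $(w_i,\xi_i)$ with $w_i\in[0,2]$.

- The solver is **$\alpha$-accurate** if its output $a$ satisfies $\mathbb E\hat V(a)\ge\max\hat V-\alpha$ for every input.
- The solver is **$\rho$-stable** if, whenever two inputs differ in one pair, the output laws $Q,Q'$ are equivalent and
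$$\int(dQ'/dQ)^\lambda\,dQ\le e^{\lambda(\lambda-1)\rho}\quad\text{for all }\lambda>1.\tag{4}$$

Stability in this sense is zero-concentrated differential privacy.

**Lemma 4** ([18]). *If $|\log(dQ'/dQ)|\le b$, then (4) holds with $\rho=b^2/2$. For two Gaussian laws with covariance $\nu^2I$ and means at distance at most $b$, it holds with $\rho=b^2/(2\nu^2)$. Applying a common map to the outputs preserves (4).*

**Lemma 5** ([20]). *If $w_1=1$ and $w_{t+1}=\Pi_{[0,2]}(w_t-\eta b_t)$, then every $u\in[0,2]$ satisfies*
$$\sum_t(w_t-u)b_t\le\frac{(u-1)^2}{2\eta}+\frac\eta2\sum_tb_t^2.$$

For the matrix $H$ of Algorithm 2, write $\|u\|_H^2=\langle u,H^{-1}u\rangle$ and $\|g\|_*^2=\langle g,Hg\rangle$.

**Lemma 6** ([21]). *Let $u$ be feasible, $\bar u=\Pi(u-Hg)$ and $u^+=\Pi(u-H\bar g)$. Then every feasible $v$ satisfies*
$$2\langle\bar g,\bar u-v\rangle\le\|u-v\|_H^2-\|u^+-v\|_H^2+\|\bar g-g\|_*^2-\|\bar u-u\|_H^2.$$

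## B Some Results of the Recycled Maximizer

In this appendix, $B$ bounds the oscillation over $\mathcal A$ of each $\phi_t(\cdot;\xi)$ and each $V_t$.

We analyze an *ideal process*. Its depths take values in $\{0,\dots,J\}$, with $\Pr(h_t\ge j)=2^{-j}$, and $a_{t,J}$ is an exact maximizer of $V_t$. It is otherwise identical to Algorithm 1. Replacing $h_t$ by $\min\{h_t,J-1\}$ couples the two processes so that they agree except with probability at most $K2^{-J}$.

For the analysis, we generate $a_{t,j}$ for every $j$ before drawing $h_t$. Outputs above depth $h_t$ are discarded and affect nothing. In the ideal process, define
$$g_j=\frac1K\sum_t\mathbb E\operatorname{gap}_t(a_{t,j}),\qquad\omega_j=\frac1K\sum_t\mathbb E\sup_\xi\psi_{t,j}(\xi)^2.$$
Then $g_J=0$, and the expected average gap of Algorithm 1 is at most
$$g_0+BK2^{-J}.\tag{5}$$

**Lemma 7.** *Suppose the solver is $\alpha$-accurate and $\rho$-stable, and $8\rho KJ\le1$. Then for $0\le j<J$,*
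$$g_j\le g_{j+1}+\alpha+\frac{4\rho}{\eta}+\frac\eta2\omega_j+2^{1-J}B.$$

*Proof.* Let $k_j=\#\{t:h_t\ge j\}$. Fix an index $i$, and write $\xi=\xi_{j,i}$.

**Step 1: an importance weight.** Condition on all depths, all randomness of the outer method, and all stored samples except $\xi$. Under this conditioning, $\xi$ still has its original law $P$.

Let $Z$ be the list of outputs $a_{t,l}$ with $l\le h_t$, and let $Q_\xi$ be its law given $\xi$. Each query, and every weight except $w_{j,i}$, is determined by the preceding entries of $Z$. Thus at most $k_j$ of the successive conditional laws defining $Q_\xi$ depend on $\xi$. Each depends on it only through the pair $(w_{j,i},\xi)$. Applying (4) to these laws, from the last to the first, gives
$$\int(dQ_{\xi'}/dQ_\xi)^\lambda\,dQ_\xi\le e^{\lambda(\lambda-1)\rho k_j}\quad\text{for all }\xi,\xi'.$$

Let $\bar Q=\int Q_{\xi'}P(d\xi')$, which is the law of $Z$, and set $W=(d\bar Q/dQ_\xi)(Z)$. For every bounded function $\Psi$,
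$$\mathbb E[W\Psi(Z,\xi)]=\iint\Psi\,d\bar Q\,dP=\mathbb E\int\Psi(Z,\xi')P(d\xi').\tag{6}$$
In particular, $\mathbb EW=1$. Jensen's inequality gives $\mathbb EW^\lambda\le e^{\lambda(\lambda-1)\rho k_j}$. Taking $\lambda=2$ and $\lambda=2J$, we obtain
$$\mathbb E(W-1)^2\le4\rho k_j,\qquad\mathbb E(W-2)_+\le2^{1-2J}\,\mathbb EW^{2J}\le2^{1-2J}e^{J/2}\le2^{1-J}.\tag{7}$$

**Step 2: regret against this weight.** Let $w^t_{j,i}$ be the weight at the start of round $t$, and let
$$\Psi(Z,\xi)=\sum_{t:h_t>j}\psi_{t,j}(\xi).$$
The functions $\psi_{t,j}$ in this sum are determined by $Z$, and $|\Psi|\le Bk_{j+1}$. Lemma 5 holds on every sample path, so we may apply it with $u=\min\{W,2\}$:
$$\sum_{t:h_t>j}w^t_{j,i}\psi_{t,j}(\xi)\le W\Psi+(W-2)_+Bk_{j+1}+\frac{(W-1)^2}{2\eta}+\frac\eta2\sum_{t:h_t>j}\psi_{t,j}(\xi)^2.$$
Take expectations using (6) and (7), remove the conditioning, and average over $i$. With
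$$X_t=\frac1n\sum_iw^t_{j,i}\psi_{t,j}(\xi_{j,i})-\int\psi_{t,j}\,dP,$$
the result is
$$\mathbb E\sum_{t:h_t>j}X_t\le\frac{2\rho\,\mathbb Ek_j}{\eta}+\frac\eta2\,\mathbb E\sum_{t:h_t>j}\sup_\xi\psi_{t,j}(\xi)^2+2^{1-J}B\,\mathbb Ek_{j+1}.$$

**Step 3: passing to all rounds.** The depth $h_t$ is independent of $X_t$ and $\psi_{t,j}$. Also, $\mathbb Ek_j=K2^{-j}$. Dividing by $K2^{-j-1}$ gives
$$\frac1K\sum_t\mathbb EX_t\le\frac{4\rho}\eta+\frac\eta2\omega_j+2^{1-J}B.$$
Finally, the terms involving $r_t$ cancel in the identity
$$X_t=\hat V_{t,j}(a_{t,j})-\hat V_{t,j}(a_{t,j+1})+\operatorname{gap}_t(a_{t,j})-\operatorname{gap}_t(a_{t,j+1}).$$
By accuracy of the solver, the first difference has expectation at least $-\alpha$. The lemma follows. ∎

*Proof of Lemma 2.* The Gibbs distribution maximizes the expected value of $\hat V$ plus $\tau$ times the entropy. Hence the solver is accurate with $\alpha=\tau\log N$.

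Changing one input pair changes $\hat V$ by a function of oscillation at most $4B/n$. It therefore changes each log-probability by at most $4B/(n\tau)$. By Lemma 4, we may take $\rho=8B^2/(n\tau)^2$.

Choose $\eta=\sqrt{8\rho}/B$ and use $\omega_j\le B^2$. By Lemma 7 and (5), the expected average gap is at most
$$J\big(\tau\log N+3B\sqrt\rho\big)+(2J+K)2^{-J}B.$$
Take $J=\lceil C\log(2KB/\zeta)\rceil$, so that the last term is at most $\zeta/3$. Set $\tau=\zeta/(3J\log N)$. It remains to ensure $\sqrt\rho\le\min\{\zeta/(9JB),(8KJ)^{-1/2}\}$. This holds for
$$n=\Big\lceil C\,\frac{JB\log N}{\zeta}\Big(\frac{JB}\zeta+\sqrt{KJ}\Big)\Big\rceil.$$
The algorithm draws $Jn$ samples. ∎

*Proof of Lemma 3.* Here $\operatorname{gap}_t(a)=\frac12\|a-\mathbb E_\xi q_t\|^2$, and we may take $B=5R^2$. Let the Gaussian noise have covariance $\nu^2I$.

The weighted average lies in the ball of radius $2R$ and maximizes $\hat V$. Projection does not increase the distance to it, so we may take $\alpha=d\nu^2/2$. Changing one pair moves the weighted average by at most $4R/n$, so we may take $\rho=8R^2/(n\nu)^2$.

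Since $|\psi_{t,j}|\le R\|a_{t,j}-a_{t,j+1}\|$, we have $\omega_j\le4R^2(g_j+g_{j+1})$. With $\eta=1/(8JR^2)$, Lemma 7 becomes
$$\Big(1-\frac1{4J}\Big)g_j\le\Big(1+\frac1{4J}\Big)g_{j+1}+\frac{d\nu^2}2+32JR^2\rho+10R^22^{-J}.$$
Iterate from $g_J=0$ and apply (5). The average squared error is at most
$$C\big(Jd\nu^2+J^2R^2\rho+(J+K)R^22^{-J}\big).$$
Take $J=\lceil C\log(2KR/\beta)\rceil$ and $\nu^2=c\beta^2/(Jd)$. It then suffices that $\rho\le\min\{c\beta^2/(JR)^2,\,1/(8KJ)\}$. This holds for
$$n=\Big\lceil C\sqrt d\,\Big(\frac{J^{3/2}R^2}{\beta^2}+\frac{JR\sqrt K}\beta\Big)\Big\rceil.$$
Again the algorithm draws $Jn$ samples. ∎

## C The Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Fix an outer iteration $k$. Put $p=p(z_k)$ and $L(x,y)=f(x,y)+\ell\|x-z_k\|^2$. The function $L$ is convex-concave, and $A=(\nabla_xL,-\nabla_yL)$ is $3\ell$-Lipschitz. Since $\eta_x\le\eta_y=1/(6\ell)$,
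$$\|A(u)-A(u')\|_*^2\le\tfrac14\|u-u'\|_H^2.$$

Let $e_s$ and $\bar e_s$ be the errors of $\hat A$ at $u_s$ and at $\bar u_s=(\bar x_s,\bar y_s)$. For $v=(p,y)$ with any $y\in\mathcal Y$, Lemma 6 gives
$$\langle A(\bar u_s),\bar u_s-v\rangle\le\tfrac12\|u_s-v\|_H^2-\tfrac12\|u_{s+1}-v\|_H^2+E_s,$$
where
$$E_s=\langle\bar e_s^{\,x},p-\bar x_s\rangle+D\|\bar e_s^{\,y}\|+\tfrac32\big(\|e_s\|_*^2+\|\bar e_s\|_*^2\big).$$
The left side is at least $L(\bar x_s,y)-L(p,\bar y_s)\ge L(\bar x_s,y)-\tilde\Phi(z_k)$. Average over $s$, use convexity in $x$, and maximize over $y$. Since $E_s$ does not depend on $y$,
$$\Phi(z_{k+1})\le\tilde\Phi(z_k)+\frac{\|z_k-p\|^2}{2\eta_xm}+\frac{3\ell D^2}m+\frac1m\sum_sE_s.$$

Strong convexity of the proximal problem gives $\tilde\Phi(z_k)\le\Phi(z_k)-\frac\ell2\|z_k-p\|^2$. Our parameters satisfy $\eta_xm\ge2/\ell$. Hence
$$\Phi(z_{k+1})\le\Phi(z_k)-\frac{\|\nabla\tilde\Phi(z_k)\|^2}{16\ell}+\frac{3\ell D^2}m+\frac1m\sum_sE_s.$$

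The first term of $E_s$ has mean zero, because the primal sample is new. By Lemma 3, the dual errors have mean square at most $\beta^2$ on average over all $2Tm$ calls. Summing over $k$ yields
$$\frac1T\sum_k\mathbb E\|\nabla\tilde\Phi(z_k)\|^2\le16\ell\Big(\frac\Delta T+\frac{3\ell D^2}m+3\eta_x\sigma^2+\sqrt2D\beta+3\eta_y\beta^2\Big)\le\varepsilon^2,$$
since each of the five terms contributes at most $\varepsilon^2/5$.

Outside the pools, the algorithm draws $2K$ samples, where $K=2Tm=\mathcal O(\ell\Delta(\sigma^2+\ell^2D^2)\varepsilon^{-4})$. The pools contain
$$\tilde{\mathcal O}\big(\sqrt d(\sigma^2/\beta^2+\sigma\sqrt K/\beta)\big)\le\tilde{\mathcal O}\big(\sqrt d(\sigma^2/\beta^2+K)\big)$$
samples. This is the stated bound. ∎

*Proof of Theorem 2.* We follow the envelope argument of [3, 22]. Let $p_t=p(x_t)$ and $\delta_t=\Phi(x_t)-f(x_t,y_t)$. Smoothness and the definition of $p_t$ give
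$$\langle\nabla_xf(x_t,y_t),p_t-x_t\rangle\le\Phi(p_t)-\Phi(x_t)+\delta_t+\tfrac\ell2\|p_t-x_t\|^2\le\delta_t-\tfrac\ell2\|p_t-x_t\|^2.$$
Substituting (2) into $\tilde\Phi(x_{t+1})\le\Phi(p_t)+\ell\|p_t-x_{t+1}\|^2$, we obtain
$$\mathbb E\tilde\Phi(x_{t+1})\le\mathbb E\tilde\Phi(x_t)-\frac{\eta_x}4\mathbb E\|\nabla\tilde\Phi(x_t)\|^2+2\ell\eta_x\mathbb E\delta_t+\ell\eta_x^2G^2.$$
Lemma 2 and the property of $\mathcal N$ imply $\frac1K\sum_t\mathbb E\delta_t\le2\zeta$. Thus
$$\frac1K\sum_t\mathbb E\|\nabla\tilde\Phi(x_t)\|^2\le\frac{4\Delta}{\eta_xK}+16\ell\zeta+4\ell\eta_xG^2\le\varepsilon^2.$$
The number of samples is $K+\tilde{\mathcal O}((B^2/\zeta^2+K)\log N)$. ∎

## D The Proof of Theorem 3

Put $\varepsilon_0=\varepsilon/100$. Let $\mathcal N$ be an $(\varepsilon_0/\ell)$-net of $\mathcal Y$ with $\log|\mathcal N|=\mathcal O(d\log(\ell D/\varepsilon_0))$. Let $m$ be the smallest positive even integer with $2^m\ge|\mathcal N|$. Set
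$$s=\frac{\varepsilon_0}{\kappa^2\ell},\qquad\beta=\frac{\varepsilon_0}\kappa,\qquad K=\Big\lceil\frac\Delta{s\varepsilon_0}+\frac{\kappa\ell D}{\varepsilon_0}\Big\rceil,$$
$$q=\Big\lceil\frac\sigma{\ell s}\Big\rceil,\qquad S_1=\Big\lceil\frac{2\sigma^2}{\varepsilon_0^2}\Big\rceil,\qquad S_2=\Big\lceil\frac{2q\ell^2s^2}{\varepsilon_0^2}\Big\rceil.$$

**Lemma 8.** *For every $t$, we have $\mathbb E\|\bar v_t-\nabla_xf(x_t,y_t)\|\le25\varepsilon_0$.*

*Proof.* Fix $y\in\mathcal N$, and let $M^l_t=v^l_t(y)-\nabla_xf(x_t,y)$ be the error of copy $l$. Within a period, this error is a martingale. The conditional second moment of its first increment is at most $\sigma^2/S_1$, and that of each later increment is at most $\ell^2s^2/S_2$. These bounds sum to at most $\varepsilon_0^2$.

Let $U_t$ be the sum of the bounds for the remaining steps of the period. Then $\|M^l_t\|^2+U_t$ is a nonnegative supermartingale. Given the past, the increments of different copies are independent. Hence the product over any set $I$ of copies is also a supermartingale, and
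$$\mathbb E\prod_{l\in I}\|M^l_t\|^2\le\varepsilon_0^{2|I|}.$$

Let $r\ge4\varepsilon_0$. Apply Markov's inequality, and take a union bound over all $y\in\mathcal N$ and all $I$ of size $m/2$. The probability that, at some net point, at least half of the errors exceed $r$ is at most
$$|\mathcal N|\,2^m(\varepsilon_0/r)^m\le(4\varepsilon_0/r)^2.$$
Outside this event, the median has error at most $3r$ at every net point. Indeed, its defining ball has radius at most $2r$ and contains a vector with error at most $r$.

Integrating the tail bounds the expected maximal error by $24\varepsilon_0$. Rounding $y_t$ to the net adds at most $\varepsilon_0$. ∎

*Proof of Theorem 3.* Let $\delta_t=\|y_t-y^*(x_t)\|$, and let $e_t$ be the error of DualGrad. Projected gradient ascent with step $1/\ell$ contracts by a factor $1-1/\kappa$. By Lemma 1,
$$\delta_{t+1}\le(1-1/\kappa)\delta_t+\|e_t\|/\ell+\kappa s.$$
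Summing and applying Lemma 3, we get
$$\frac\ell K\sum_t\mathbb E\delta_t\le\frac{\kappa\ell D}K+\kappa\beta+\kappa^2\ell s\le3\varepsilon_0.$$
Together with Lemma 8, this gives $\frac1K\sum_t\mathbb E\|\bar v_t-\nabla\Phi(x_t)\|\le28\varepsilon_0$.

Smoothness of $\Phi$ implies
$$\Phi(x_{t+1})\le\Phi(x_t)-s\|\nabla\Phi(x_t)\|+2s\|\bar v_t-\nabla\Phi(x_t)\|+\kappa\ell s^2.$$
Therefore $\mathbb E\|\nabla\Phi(\hat x)\|\le\Delta/(sK)+56\varepsilon_0+\kappa\ell s\le\varepsilon$.

The restrictions on $\varepsilon$ give $K=\mathcal O(\kappa^2\ell\Delta\varepsilon^{-2})$ and $Ks=\mathcal O(\Delta/\varepsilon)$. Each of the $m=\tilde{\mathcal O}(d)$ copies of (3) uses at most
$$\lceil K/q\rceil S_1+KS_2=\mathcal O\Big(\frac{\sigma^2}{\varepsilon^2}+\frac{\ell\Delta\sigma}{\varepsilon^3}+K\Big)$$
samples. DualGrad uses $K+\tilde{\mathcal O}(\sqrt d(\kappa^2\sigma^2\varepsilon^{-2}+K))$ samples. Adding these counts proves the theorem. ∎

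## E The Proof of Theorem 4

All instances have $x_0=0$.

**Part 1.** Let $\gamma=20\varepsilon$ and $\theta=2\gamma^2/\ell$. On $\mathbb R^N$, let $h(x)=\frac\ell4\|x\|^2$ for $\|x\|\le4\gamma/\ell$, continued radially with slope $2\gamma$. For $y$ in the simplex, define
$$F(x,y;\xi)=h(x)+\sum_jy_j(\xi_j-\gamma x_j).$$
The coordinates $\xi_j\in\{\pm B/2\}$ are independent. One uniformly random coordinate $j^*$ has mean $\theta$, and the others have mean zero. Assumptions 1 and 5 hold for small $\varepsilon$.

The point $x^*=(2\gamma/\ell)e_{j^*}$ minimizes the convex function $\Phi$, because loss $j^*$ is active there and has zero gradient. Outside the ball of radius $4\gamma/\ell$, all subgradients have norm at least $\gamma$. Inside it, $\Phi$ is $(\ell/2)$-strongly convex. By Lemma 1,
$$\|\nabla\tilde\Phi(\hat x)\|\le10\varepsilon\quad\text{implies}\quad\|\hat x-x^*\|\le25\varepsilon/\ell.$$
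The possible minimizers are more than $50\varepsilon/\ell$ apart. By Markov's inequality, an $\varepsilon$-stationary output therefore identifies $j^*$ with probability at least $0.9$.

Fano's inequality now requires mutual information at least $c\log N$ between $j^*$ and the samples. The law of one sample has Kullback–Leibler divergence at most $4\theta^2/B^2$ from the uniform law on $\{\pm B/2\}^N$. So $\Omega(B^2\theta^{-2}\log N)$ samples are needed.

**Part 2.** Take $N=2$ and $B=\sigma D/2$ above. Parametrize $y=(\frac12+\frac uD,\frac12-\frac uD)$ by $u\in[-D/2,D/2]$. The noise in $\partial_uF$ is at most $\sigma$. The joint smoothness constant is at most $\ell/2+\sqrt2\gamma/D\le\ell$. Part 1 gives the bound.

**Part 3.** On $\mathbb R\times[-D/2,D/2]$, take
$$F(x,y;\xi)=\tfrac\ell2xy+\xi y-\tfrac\mu2y^2,$$
where $\xi\in\{\pm\sigma/2\}$ has mean $\theta=\pm21\varepsilon/\kappa$. Then $\Phi'(x)=\frac\ell2\,\Pi_{\mathcal Y}\big((\ell x/2+\theta)/\mu\big)$.

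For small $\varepsilon$, the inequality $|\Phi'(\hat x)|\le10\varepsilon$ implies $|\ell\hat x/2+\theta|\le20\varepsilon/\kappa$. This identifies the sign of $\theta$. The same information bound requires $\Omega(\sigma^2/\theta^2)$ samples. ∎

## F The Proof of Theorem 5

### F.1 The Hard Instance

We first work in normalized units, with a large integer $T$ and a large noise level $b$. Let $M=\lceil(Tb)^7\rceil$, and draw $j_1,\dots,j_T$ independently and uniformly from $\{1,\dots,M\}$. For $x=(x^1,\dots,x^T)\in(\mathbb R^M)^T$, put
$$r_0=0,\qquad r_t=\|x^t-e_{j_t}\|.$$
The initial point is the origin.

Fix smooth functions on $[0,\infty)$ with the following properties.

- $\varphi$ is nondecreasing, equals $-1$ near $0$, vanishes on $[0.5,\infty)$, and has $\varphi'\ge1$ on $[0.1,0.4]$.
- $\chi$ takes values in $[0,1]$, equals $1$ on $[0,0.1]$, and vanishes on $[0.4,\infty)$.
- $h$ is nondecreasing, vanishes on $[0,0.1]$, equals $1$ on $[4,\infty)$, and has $h'>0$ on $(0.1,4)$.

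Let $\pi(v)$ be the Huber function of the distance from $v$ to the unit ball. It equals $u^2/2$ at distance $u\le1$ and $u-1/2$ at larger distances. It is convex, $1$-smooth and $1$-Lipschitz. Define
$$f_0(x)=\sum_{t=1}^T\big(C_0\varphi(r_t)+\pi(x^t)\big),\qquad U_t(x)=\chi(r_{t-1})\;h(r_t)\;\chi\Big(\sum_{s>t}\chi(r_s)\Big).$$

We have $0\le U_t\le1$, and the first two derivatives of $U_t$ are bounded independently of $T$ and $M$. To check the last factor, note that $(\chi')^2\le C\chi$, since $\chi$ is nonnegative with bounded second derivative. The inner sum therefore has bounded gradient wherever it is at most $0.4$. Its Hessian is block diagonal and bounded.

Choose $C_0\ge1+\sup_{t,x}\|\nabla U_t(x)\|$. For $y$ in the simplex with $N=TM$ vertices, let
$$F(x,y;\xi)=f_0(x)+\sum_ty_{t,j_t}U_t(x)+\langle g,x\rangle+\langle z,y\rangle,\qquad\xi=(g,z).$$
Here $g$ is a centered Gaussian vector with covariance $I/(TM)$. The coordinates of $z$ are independent of each other and of $g$, with density $b^{-1}\cos^2\big(\frac{u}{b}\cdot\frac{\pi}{2}\big)$ for $u\in[-b,b]$ (here $\pi$ is the usual constant).

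Then $\Phi=f_0+\max_tU_t$. Assumptions 1 and 5 hold with smoothness $C$, initial gap $CT$, gradient second moment $CT$, and oscillation $2b+1$.

**Lemma 9.** *If $r_T\ge0.4$, then every element of $\partial\Phi(x)$ has norm at least a universal constant $c_0>0$.*

*Proof.* The subdifferential is the convex hull of the gradients of the active functions $f_0+U_t$. Let $\partial_s$ denote differentiation in block $s$ along $(x^s-e_{j_s})/r_s$. By convexity, $\partial_s\pi(x^s)\ge\pi(x^s)/r_s$. This quantity is nonnegative, and it is at least $1/6$ when $r_s\ge3$.

Let $s\in\{0,\dots,T-1\}$ be the largest index with $r_s<0.4$.

If $r_s>0.1$, then $\partial_s(f_0+U_t)\ge C_0-\|\nabla U_t\|\ge1$ for every $t$.

If $r_s\le0.1$, then $U_{s+1}=h(r_{s+1})>0$, and every other $U_t$ vanishes. Indeed, the third factor vanishes for $t<s$, the second for $t=s$, and the first for $t>s+1$. So only $f_0+U_{s+1}$ is active, and
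$$\partial_{s+1}(f_0+U_{s+1})\ge h'(r_{s+1})+\partial_{s+1}\pi(x^{s+1})\ge\min\Big\{\min_{[0.4,3]}h',\ \tfrac16\Big\}.\qquad∎$$

### F.2 The Progress of a One-Pass Algorithm

A query $(x,y)$ *hits block $t$* if $r_t<0.5$ or $y_{t,j_t}>M^{-2/3}$. For a fixed query, at most $1+M^{2/3}$ values of $j_t$ produce a hit. Thus a query independent of $j_t$ hits block $t$ with probability at most $2M^{-1/3}$. We count the output, together with an arbitrary $y$, as the final query.

**Lemma 10.** *Let $q=\lfloor cb^2\rfloor$, and let $T$ and $b$ be sufficiently large. A one-pass algorithm with at most $qT/2$ queries hits block $T$ with probability at most $0.1$.*

*Proof.* Let $F^{(t)}$ be obtained from $F$ by replacing $\varphi(r_s)$ and $\chi(r_s)$ with zero for all $s\ge t$. It has three properties.

- It does not depend on $j_{t+1},\dots,j_T$.
- It depends on $j_t$ only through the term $y_{t,j_t}\chi(r_{t-1})h(r_t)$.
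- Its gradient equals that of $F$ at any query that hits no block $s\ge t$.

We simulate the algorithm in phases $t=1,\dots,T$. In phase $t$, a query that does not hit block $t$ is answered using $F^{(t)}$. The first query that hits block $t$ ends the phase and is passed, still unanswered, to phase $t+1$.

Throughout phase $t$, the indices $j_s$ with $s>t$ are independent of the simulation. Call it a *jump* if a query answered in phase $t$ hits such a block. The probability of any jump is at most $qT^2M^{-1/3}\le0.01$. Without jumps, the simulation agrees with the real run, and a hit of block $T$ completes all phases.

Call a phase *short* if it ends within its first $q$ queries. Condition on the history at the start of phase $t$, at which point $j_t$ is uniform. Compare $F^{(t)}$ with the null oracle obtained by deleting its only term involving $j_t$. Under the null oracle, the phase is short with probability at most $2qM^{-1/3}$.

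At a query that does not hit block $t$, the two oracles differ by two shifts. One dual coordinate is shifted by at most $1$, and the primal gradient is shifted by a vector of norm at most $CM^{-2/3}$. The derivative of the square root of the dual noise density has squared $L^2$ norm at most $C/b^2$. Hence the two answer laws have Hellinger affinity at least
$$1-C\big(b^{-2}+TM\cdot M^{-4/3}\big)\ge1-Cb^{-2}.$$
Integrating successively, the joint laws of $j_t$ and the first $q$ answers, stopped at a hit, have affinity at least $1-Cqb^{-2}$. Their total variation distance is therefore at most $C\sqrt q/b$.

For small $c$, each phase is thus short with probability at most $0.01$. Completing all phases with $qT/2$ queries requires at least $T/2$ short phases. By Markov's inequality, this has probability at most $0.02$. Adding the probability of a jump proves the lemma. ∎

### F.3 Rescaling

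Replace $F$ by
$$\frac{\gamma^2}{L}\,F\Big(\frac{Lx}\gamma,\,y;\,\xi\Big),\qquad L=c_1\ell,\quad\gamma=C_1\varepsilon,$$
where $c_1$ is small and $C_1>\max\{2/c_0,10\}$. Choose
$$T=\lfloor c_2\ell\Delta/\varepsilon^2\rfloor,\qquad b=c_2\ell B/\varepsilon^2.$$
For small $c_2$, Assumptions 1 and 5 hold with the prescribed parameters, using $G^2\ge\ell\Delta$. Moreover, $N=TM$ is polynomial in $1/\varepsilon$.

Suppose $\|\nabla\tilde\Phi(\hat x)\|\le2\varepsilon$. In normalized units, Lemma 1 gives a point within distance $L\varepsilon/(\gamma\ell)<0.1$ of the output that has a subgradient of norm less than $c_0$. By Lemma 9, this point has $r_T<0.4$. The output therefore hits block $T$.

By Lemma 10, an algorithm using at most $qT/2-1$ samples achieves this with probability at most $0.1$, averaged over the hidden indices. Hence, for some fixed choice of the indices,
$$\mathbb E\|\nabla\tilde\Phi(\hat x)\|\ge1.8\,\varepsilon.$$
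Since $qT=\Omega(\ell^3\Delta B^2\varepsilon^{-6})$, the theorem follows. ∎
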